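\documentclass{article}
\usepackage[a4paper,textwidth=468pt,textheight=640pt,centering]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cpo}{C_{\mathrm{po}}}
\newcommand{\Col}{C_{\mathrm{ol}}}
\newcommand{\ums}{u_{\mathrm{ms}}}
\newcommand{\uglo}{u_{\mathrm{glo}}}
\newcommand{\Vaux}{V_{\mathrm{aux}}}
\newcommand{\Vms}{V_{\mathrm{ms}}^{l}}
\newcommand{\Vglo}{V_{\mathrm{ms}}^{\mathrm{glo}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof, with a Corrected Constant,\\
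for a Multiscale Method on Heterogeneous Spatial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Zhong, Ye and Chung introduced a constraint energy minimizing multiscale method for heterogeneous spatial networks. We give a short proof of their error estimate under their assumptions: a positive definite energy, bounded overlap of the oversampling subgraphs, and a partition of unity. The proof consists of one cutoff argument and one residual identity. It needs no decay estimate for basis functions and no inverse inequality on the auxiliary space. We obtain the same leading term, a faster decay in the number of oversampling layers, and an explicit prefactor. The prefactor equals one if the smallest discarded eigenvalue $\Lambda$ is at most $16$, and otherwise as soon as the number of layers exceeds a threshold logarithmic in $\Lambda$. The original statement asserts a uniform prefactor with no such proviso. We show by a family of high-contrast weighted paths that this assertion is false.
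\end{abstract}

\noindent\textbf{\textit{Keywords---}} spatial network models, high contrast, multiscale method, localization

\section{Introduction}

Weighted graphs serve as models of fibrous materials, porous media and vascular systems. The resulting linear systems are large, and their coefficients may range over many orders of magnitude. Multiscale methods reduce such a system to a small one by means of locally computed basis functions. Two examples are the localized orthogonal decomposition \cite{MP} and the constraint energy minimizing generalized multiscale finite element method (CEM-GMsFEM) \cite{CEL}, which handles high contrast through local eigenvalue problems.

Zhou, Zhong, Ye and Chung \cite{ZZYC} formulated the relaxed CEM-GMsFEM on a general network. Their main result \cite[Theorem~4.4]{ZZYC} compares the exact solution $u$ with the multiscale solution $\ums$ computed with $l\ge2$ oversampling layers:
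\begin{equation}\label{eq:target}
\norm{u-\ums}_a\le\frac{1}{\sqrt\Lambda}\norm{f}_{s^*}
+\Col^{1/2}\bigl(F(l+2)\,c_\star\theta^{l'}\bigr)^{1/2}
\bigl(\norm{\uglo}_a+\norm{\pi\uglo}_s\bigr).
\end{equation}
Here $\Lambda$ is the smallest discarded eigenvalue, $F$ bounds the overlap, $\theta<1$, $l'=\lfloor l/2\rfloor$, and $\uglo$ is the solution obtained without localization. All notation is defined below.

The proof in \cite{ZZYC} follows \cite{CEL}. The most concise version of this argument that we know is that of Ye and Chung \cite[Lemmas~2--5 and Theorem~2]{YC}, for partial differential equations. After bounding $u-\uglo$, it takes four steps. The global basis functions are shown to decay. Each is compared with its localized version. The differences are summed. Finally, an inverse inequality on the auxiliary space bounds the coefficients of $\uglo$. Each of the first three steps has its own cutoff argument, and the constant in the fourth is estimated with bubble functions. The recent discrete analysis \cite{XCF} uses the same ingredients. The subspace decomposition approach \cite{KPY} simplifies the decay analysis for a related class of methods, whose basis functions are generated by an iteration.

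In this work we replace the four steps by one. Let $g$ represent the source in the weighted inner product $s$, and let $\pi$ be the projection onto the auxiliary space. We compare $u$ directly with the localized function whose coefficients are those of $\pi(g+u)$. These coefficients are explicit, so no inverse inequality is needed. In the residual of this function, localization acts only on the test function, through its harmonic part on each oversampling subgraph. A harmonic part has minimal energy, so the local contributions can be summed without a further cutoff. The result is
\[
\norm{u-\ums}_a\le\Lambda^{-1/2}\norm{g-\pi g}_s+\eps_l\norm{\pi(g+u)}_s,
\]
where $\eps_l^2/F(l+2)$ decays geometrically in $l$. Estimate \eqref{eq:target} then follows from the standard bound for $u-\uglo$ and scalar inequalities.

Several ingredients are known. Our cutoff argument is the classical Caccioppoli estimate with hole filling \cite{W}. It is applied to basis functions in \cite{MP,CEL,YC}, and in a blockwise form close to ours in \cite[Lemma~7]{XCF}. Interior estimates for locally harmonic functions underlie \cite{BL}, and Hauck and Peterseim \cite{HP} express a localization error by pairing a local source with a harmonic extension. The gain from subtracting the projection of the source is noted in \cite{CEL}. Our contribution is the choice of comparison function and its combination with this dual viewpoint.

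Our statement differs from \cite{ZZYC} in one respect. We prove \eqref{eq:target} with
\begin{equation}\label{eq:Col}
\Col=\max\bigl\{1,\ \Lambda\,\theta^{5(l'-1)}/16\bigr\},
\end{equation}
whereas \cite{ZZYC} asserts that $\Col$ is always independent of $\Lambda$, of $l$, of the Poincar\'e constant $\Cpo$ and of the partition of unity constant $C_\eta$. That assertion is false. Its proof uses $\norm{\phi}_a\le2\norm{\phi}_s$ for auxiliary functions $\phi$, where the definitions give only $\norm{\phi}_a\le2\Cpo\norm{\phi}_s$, and Proposition~\ref{prop:counter} shows that no other proof can supply a constant that is uniform over networks. Whenever the inequality used in \cite{ZZYC} does hold, our argument gives $\Col=1$ (Remark~\ref{rem:inv}).

Sections~\ref{sec:model} and~\ref{sec:basis} recall the model and the method. Section~\ref{sec:conv} contains the whole convergence proof. Section~\ref{sec:counter} gives the counterexample, on which the proof does not depend. Section~\ref{sec:concl} concludes.

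\section{Spatial network model}\label{sec:model}

Consider a finite connected graph with node set $\cN$, symmetric weights $L_{xy}>0$ on its edges $x\sim y$, and masses $M_x\ge0$. Put $\tilde L_x=\frac12\sum_{y\sim x}L_{xy}$. Let $V$ be the space of real functions on $\cN$ that vanish on a fixed, possibly empty, set of Dirichlet nodes. For $\cR\subset\cN$, let $V(\cR)$ be the subspace of functions vanishing outside $\cR$, and for $v,w\in V$ set
\[
a_\cR(v,w)=\sum_{x\in\cR}\Bigl(\frac12\sum_{y\sim x}L_{xy}\bigl(v(x)-v(y)\bigr)\bigl(w(x)-w(y)\bigr)+M_xv(x)w(x)\Bigr).
\]
We write $\norm{v}_{a(\cR)}^2=a_\cR(v,v)$ and omit $\cR$ when $\cR=\cN$. The same conventions apply to the forms $s$ and $b$ below.

\begin{assumption}\label{as:spd}
The form $a$ is positive definite on $V$.
\end{assumption}

For $f\in V$, the exact solution $u\in V$ is defined by $a(u,v)=(f,v)$ for all $v\in V$, where $(\cdot,\cdot)$ is the Euclidean inner product.

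\section{Coarse partition and multiscale basis functions}\label{sec:basis}

\subsection{Partitions}

The node set is split into disjoint subgraphs $\cN_1,\dots,\cN_N$. Put $\cN_i^0=\cN_i$, and obtain $\cN_i^k$ from $\cN_i^{k-1}$ by adding every subgraph joined to it by an edge. Note that $\cN_j\subset\cN_i^k$ if and only if $\cN_i\subset\cN_j^k$.

\begin{assumption}\label{as:overlap}
For all $i$ and all $k\ge1$, the set $\cN_i^k$ contains at most $F(k)$ subgraphs.
\end{assumption}

The bound on node degrees that is also assumed in \cite{ZZYC} will not be needed.

\subsection{The multiscale basis functions}

Fix positive numbers $C_{\mathrm{po},i}$, let $\Cpo=\max_iC_{\mathrm{po},i}$, and define
\[
s_\cR(v,w)=\sum_{i=1}^N\sum_{x\in\cR\cap\cN_i}C_{\mathrm{po},i}^{-2}(\tilde L_x+M_x)v(x)w(x).
\]
Let $a_i$ be the form $a_{\cN_i}$ with the edges leaving $\cN_i$ removed. In \cite{ZZYC}, $C_{\mathrm{po},i}$ is the best constant in $\sum_{x\in\cN_i}(\tilde L_x+M_x)v(x)^2\le C_{\mathrm{po},i}^2\,a_i(v,v)$. Our proof works for any positive values. Define $g\in V$ by $s(g,v)=(f,v)$ for all $v\in V$, so that
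\[
\norm{g}_s=\norm{f}_{s^*}\coloneqq\sup_{v\ne0}\frac{(f,v)}{\norm{v}_s}.
\]

Let $\lambda_1^i\le\lambda_2^i\le\cdots$ be the eigenvalues of $a_i$ relative to $s$ on $V(\cN_i)$, with $s$-orthonormal eigenfunctions $\phi_j^i$. The auxiliary space $\Vaux$ is spanned by the $\phi_j^i$ with $j\le l_i$, and $\pi$ is the $s$-orthogonal projection onto it. It acts on each subgraph separately. As in \cite{ZZYC}, the number $\Lambda=\min_i\lambda^i_{l_i+1}$ is taken to be positive; this is automatic if the subgraphs are connected and all $l_i\ge1$.

For a union $\cR$ of subgraphs, put
\[
b_\cR(v,w)=a_\cR(v,w)+s_\cR(\pi v,\pi w).
\]
This form is positive semidefinite and additive in $\cR$. It involves only the values of $v$ and $w$ on $\cR$ and at the neighbors of $\cR$. Expansion in eigenfunctions on each subgraph, together with $a_i(v,v)\le a_{\cN_i}(v,v)$, gives the first of the inequalities
\begin{equation}\label{eq:poincare}
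\norm{v-\pi v}_{s(\cR)}\le\Lambda^{-1/2}\norm{v}_{a(\cR)},
\qquad
\norm{v}_{s(\cR)}\le\max\{1,\Lambda^{-1/2}\}\norm{v}_{b(\cR)}.
\end{equation}
The second follows from the first by Pythagoras' theorem.

Fix $l\ge2$. For $j\le l_i$, the localized basis function $\psi^i_{j,l}\in V(\cN_i^l)$ and the global basis function $\psi_j^i\in V$ are defined by
\begin{equation}\label{eq:basis}
b(\psi^i_{j,l},v)=s(\phi_j^i,\pi v)\quad\forall v\in V(\cN_i^l),
\qquad
b(\psi^i_j,v)=s(\phi_j^i,\pi v)\quad\forall v\in V.
\end{equation}
These families span $\Vms$ and $\Vglo$. The Galerkin solutions $\ums$ and $\uglo$ are the $a$-orthogonal projections of $u$ onto the two spaces. If $P_i$ denotes the $b$-orthogonal projection of $V$ onto $V(\cN_i^l)$, then
\begin{equation}\label{eq:dual}
b(\psi^i_{j,l},v)=b(\psi^i_{j,l},P_iv)=s_{\cN_i}(\phi_j^i,\pi P_iv)\qquad\forall v\in V.
\end{equation}

\section{Analysis}

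\subsection{Convergence}\label{sec:conv}

We begin with the standard global estimate \cite{CEL}. It serves only to express our bound in terms of $\uglo$.

\begin{lemma}\label{lem:global}
Under Assumption~\ref{as:spd}, $\pi\uglo=\pi u$ and $\norm{u-\uglo}_a\le\Lambda^{-1/2}\norm{g}_s$.
\end{lemma}

\begin{proof}
By \eqref{eq:basis}, the $\psi_j^i$ are linearly independent and $a$-orthogonal to $\ker\pi$. Counting dimensions, $\ker\pi$ is the $a$-orthogonal complement of $\Vglo$, so it contains $e=u-\uglo$. By \eqref{eq:poincare}, $\norm{e}_a^2=s(g,e)\le\Lambda^{-1/2}\norm{g}_s\norm{e}_a$.
\end{proof}

The last assumption of \cite{ZZYC} provides cutoff functions.

\begin{assumption}\label{as:pu}
There are functions $\eta_i\ge0$ on $\cN$, vanishing outside $\cN_i^1$, such that $\sum_i\eta_i=1$ and $\abs{\eta_i(x)-\eta_i(y)}\le C_\eta/\Cpo$ whenever $x\sim y$.
\end{assumption}

Define
\[
K=\bigl(F(1)C_\eta+2\bigr)\max\{1,\Lambda^{-1/2}\},\qquad
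\rho=\frac{K}{K+1},\qquad
\eps_l^2=F(l+2)\,\rho^{\lfloor l/4\rfloor}.
\]
The function $v-P_iv$ is the $b$-harmonic part of $v$ on $\cN_i^l$. The next lemma says that it is small on the central subgraph.

\begin{lemma}\label{lem:harmonic}
Under Assumptions~\ref{as:spd}--\ref{as:pu}, every $v\in V$ satisfies
\[
\sum_{i=1}^N\norm{v-P_iv}_{b(\cN_i)}^2\le\eps_l^2\norm{v}_b^2.
\]
\end{lemma}

\begin{proof}
Fix $i$, and put $h=v-P_iv$ and $I_m=\norm{h}^2_{b(\cN_i^m)}$. For $0\le m\le l-4$, let $\chi$ be the sum of the $\eta_j$ with $\cN_j\subset\cN_i^{m+2}$. Then $0\le\chi\le1$, with $\chi=1$ on $\cN_i^{m+1}$ and $\chi=0$ outside $\cN_i^{m+3}$. If $x\sim y$ and, say, $\chi(x)\ge\chi(y)$, then
\[
\chi(x)-\chi(y)\le\sum_{j:\,\eta_j(x)>0}\abs{\eta_j(x)-\eta_j(y)}\le F(1)C_\eta/\Cpo.
\]
Write $(\chi h)(x)-(\chi h)(y)=\chi(y)(h(x)-h(y))+(\chi(x)-\chi(y))h(x)$. On $\cR=\cN_i^{m+4}\setminus\cN_i^m$, the triangle inequality and the definition of $s$ give
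\[
\norm{\chi h}_{a(\cR)}\le\norm{h}_{a(\cR)}+F(1)C_\eta\norm{h}_{s(\cR)}.
\]
Also $\norm{\pi(\chi h)}_{s(\cR)}\le\norm{h}_{s(\cR)}$, so $\norm{\chi h}_{b(\cR)}\le K\norm{h}_{b(\cR)}$ by \eqref{eq:poincare}. Since $\chi h\in V(\cN_i^l)$,
\[
0=b(h,\chi h)=I_m+b_\cR(h,\chi h)\ge I_m-K(I_{m+4}-I_m).
\]
Thus $I_m\le\rho I_{m+4}$, and iteration gives $I_0\le\rho^{\lfloor l/4\rfloor}I_{l+1}$.

Now $\norm{h}_b\le\norm{v}_b$. Moreover $h=v$ outside $\cN_i^l$, so $h$ and $v$ have the same $b$-energy on $\cN\setminus\cN_i^{l+1}$. Hence $I_{l+1}\le\norm{v}^2_{b(\cN_i^{l+1})}$. Summing over $i$ proves the lemma, because each subgraph lies in at most $F(l+2)$ of the sets $\cN_i^{l+1}\subset\cN_i^{l+2}$.
\end{proof}

The constants of \cite{ZZYC} that appear in \eqref{eq:target} are $l'=\lfloor l/2\rfloor$ and
\[
c_\star=5\bigl(F(1)^2C_\eta^2+1\bigr)(1+\Lambda^{-1}),\qquad
\theta=\frac{\tilde c}{\tilde c+1},\qquad
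\tilde c=18\bigl(F(1)+1\bigr)(C_\eta+1)(\Lambda^{-1/2}+1).
\]
We abbreviate $\delta_l^2=F(l+2)c_\star\theta^{l'}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:spd}--\ref{as:pu}, for all $f\in V$ and $l\ge2$,
\begin{align}
\norm{u-\ums}_a&\le\Lambda^{-1/2}\norm{g-\pi g}_s+\eps_l\norm{\pi(g+u)}_s,\label{eq:main1}\\
\norm{u-\ums}_a&\le\Lambda^{-1/2}\norm{f}_{s^*}+\eps_l\Bigl(\tfrac12\sqrt\Lambda\,\norm{\uglo}_a+\norm{\pi\uglo}_s\Bigr).\label{eq:main2}
\end{align}
In particular, \eqref{eq:target} holds with $\Col=\max\{1,\Lambda\theta^{5(l'-1)}/16\}$.
\end{theorem}

\begin{proof}
Expand $\phi\coloneqq\pi(g+u)=\sum_{i,j}c_j^i\phi_j^i$, and put $w=\sum_{i,j}c_j^i\psi^i_{j,l}\in\Vms$. For $v\in V$,
\[
b(u,v)=s(g,v)+s(\pi u,\pi v)=s(g-\pi g,v-\pi v)+s(\phi,\pi v).
\]
Subtracting $b(w,v)$ and using \eqref{eq:dual}, we obtain the residual identity
\begin{equation}\label{eq:residual}
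b(u-w,v)=s(g-\pi g,v-\pi v)+\sum_{i=1}^Ns_{\cN_i}\bigl(\phi,\pi(v-P_iv)\bigr).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:poincare} and Lemma~\ref{lem:harmonic}, the right side is at most
\[
\bigl(\Lambda^{-1/2}\norm{g-\pi g}_s+\eps_l\norm{\phi}_s\bigr)\norm{v}_b.
\]
Take $v=u-w$. Since $\norm{u-\ums}_a\le\norm{u-w}_a\le\norm{u-w}_b$, this proves \eqref{eq:main1}.

For \eqref{eq:main2}, put $X=\Lambda^{-1/2}\norm{g}_s$ and $U=\norm{\uglo}_a$. We have the two bounds
\[
\norm{u-\ums}_a\le(X^2+\eps_l^2\Lambda X^2)^{1/2}+\eps_l\norm{\pi u}_s,
\qquad
\norm{u-\ums}_a\le\norm{u}_a\le(X^2+U^2)^{1/2}.
\]
The first follows from \eqref{eq:main1}, the identity $\norm{g-\pi g}_s^2+\norm{\pi g}_s^2=\norm{g}_s^2$ and Cauchy--Schwarz. The second follows from Lemma~\ref{lem:global}, which also gives $\pi u=\pi\uglo$. The smaller of $\eps_l^2\Lambda X^2$ and $U^2$ is at most their geometric mean, so
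\[
\norm{u-\ums}_a-\eps_l\norm{\pi\uglo}_s\le\bigl(X^2+\eps_l\sqrt\Lambda\,XU\bigr)^{1/2}\le X+\tfrac12\eps_l\sqrt\Lambda\,U.
\]

It remains to compare constants. As $F(1)\ge1$ and $K\ge2$, we have $\tilde c\ge18K\ge12(K+1)$. Bernoulli's inequality gives $\theta^{12}\ge1-12/(\tilde c+1)\ge\rho$. Also $2\lfloor l/4\rfloor\ge l'-1$ and $c_\star\theta\ge5\cdot\frac{36}{37}>4$. Therefore
\begin{equation}\label{eq:compare}
\eps_l^2\le F(l+2)\,\theta^{6(l'-1)}\le\tfrac14\,\delta_l^2\,\theta^{5(l'-1)}.
\end{equation}
Inserting this in \eqref{eq:main2} gives \eqref{eq:target} with the stated $\Col$.
\end{proof}

\begin{remark}\label{rem:constant}
The constant \eqref{eq:Col} equals $1$ for every $l\ge2$ if $\Lambda\le16$. For larger $\Lambda$, it equals $1$ once
\[
l'\ge1+\frac{\log(\Lambda/16)}{5\log(1/\theta)}.
\]
This holds whenever the oversampling is large enough that $\delta_l\le\Lambda^{-1/2}$. The proof uses $\Lambda$ only through \eqref{eq:poincare}, so one may also replace $\Lambda$ by $\min\{\Lambda,16\}$ throughout and have $\Col=1$ in all cases.

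If $l$ is so large that $\eps_l\norm{\pi(g+u)}_s\le\Lambda^{-1/2}\norm{f}_{s^*}$, then \eqref{eq:main1} yields the $O(\Cpo)$ bound of \cite{ZZYC}:
\[
\norm{u-\ums}_a\le\frac{2}{\sqrt\Lambda}\norm{f}_{s^*}
\le\frac{2\Cpo}{\sqrt\Lambda}\Bigl(\sum_{x\in\cN}\frac{f(x)^2}{\tilde L_x+M_x}\Bigr)^{1/2}.
\]
\end{remark}

\begin{remark}\label{rem:inv}
An inverse inequality can be used when one is available. Suppose, as in \cite[Lemma~5]{YC}, that each $\phi\in\Vaux$ equals $\pi\hat\phi$ for some $\hat\phi\in V$ with $\norm{\hat\phi}_a\le C_{\mathrm{inv}}\norm{\phi}_s$. Form $\phi$ and $w$ from the coefficients of $\uglo=\sum_{i,j}c_j^i\psi_j^i$. Then $b(\uglo-w,v)$ equals the last sum in \eqref{eq:residual}, so $\norm{\uglo-w}_b\le\eps_l\norm{\phi}_s$. Moreover,
\[
\norm{\phi}_s^2=b(\uglo,\hat\phi)\le\bigl(C_{\mathrm{inv}}\norm{\uglo}_a+\norm{\pi\uglo}_s\bigr)\norm{\phi}_s.
\]
With Lemma~\ref{lem:global}, this gives \eqref{eq:main2} with $C_{\mathrm{inv}}$ in place of $\frac12\sqrt\Lambda$. The inequality used in \cite{ZZYC} corresponds to $C_{\mathrm{inv}}=2$, and then \eqref{eq:compare} gives $\Col=1$. In general, $(v(x)-v(y))^2\le2v(x)^2+2v(y)^2$ gives only $\norm{v}_a\le2\Cpo\norm{v}_s$, that is, $C_{\mathrm{inv}}=2\Cpo$. The same bound shows $\frac12\sqrt\Lambda\le\Cpo$. Thus \eqref{eq:main2} is sharper than the estimate obtained by restoring the missing factor.
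\end{remark}

\subsection{On the dependence of the constant on \texorpdfstring{$\Lambda$}{Lambda}}\label{sec:counter}

We now show that \eqref{eq:Col} cannot be replaced by a uniform constant. The examples use the Poincar\'e constants prescribed in \cite{ZZYC}, have connected subgraphs, and satisfy $1\le l_i<\#\cN_i$. The contrast, the subgraph sizes, $\Cpo$ and $\Lambda$ are unbounded along the family.

\begin{proposition}\label{prop:counter}
For every number $\Col>0$ there are an integer $l\ge2$, a partitioned weighted path, integers $l_i$ and a source $f$ such that Assumptions~\ref{as:spd}--\ref{as:pu} hold with $F(k)=2k+1$ and $C_\eta=1$, but \eqref{eq:target} fails.
\end{proposition}

\begin{proof}
Fix $l\ge2$ and let $n\to\infty$. Implied constants may depend on $l$ but not on $n$. We construct a source that the multiscale space does not detect.

\smallskip\noindent\textbf{Step 1: the network.}
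Take the path with nodes $1,\dots,q$, where $q=nl+4$, with no Dirichlet nodes, and put $p=q-1$. Number the subgraphs from $0$: first $\cN_0=\{1,2\}$, then $l$ consecutive sets $\cN_1,\dots,\cN_l$ of $n$ nodes each, and last $\cN_{l+1}=\{p,q\}$. All edges have weight $n$, except that
\[
L_{2,3}=\sqrt n,\qquad L_{p-1,p}=L_{p,q}=1.
\]
Let $M_x=\tilde L_x/(n^2-1)$, so that $\tilde L_x+M_x=n^2M_x$. Each optimal Poincar\'e constant is then attained by the constant function and equals $n$. Hence $\norm{v}_s^2=\sum_xM_xv(x)^2\le\norm{v}_a^2$.

Assumptions~\ref{as:spd} and~\ref{as:overlap} are clear. For Assumption~\ref{as:pu}, take $\eta_0=\eta_{l+1}=0$, and let $\eta_1,\dots,\eta_l$ be the piecewise linear hat functions with knots at the first nodes of $\cN_1,\dots,\cN_l$, continued as constants beyond the outer knots. Their slopes are at most $1/n$ in absolute value.

Let $l_i=\#\cN_i-1$, so that only the largest eigenvalue of each subgraph is discarded. Each subgraph contains a node $x$ together with all its neighbors. The indicator $e_x$ of such a node has Rayleigh quotient $2n^2-1$, so $\Lambda\ge n^2$.

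The total mass $\sum_xM_x$ tends to $l$, and $\sum_xL_{x,x+1}^{-1}\le l+3$. The first fact bounds $\min\abs{v}$, and the second bounds $\max v-\min v$, by $O(\norm{v}_a)$. Hence $\max\abs{v}=O(\norm{v}_a)$ for all $v\in V$.

\smallskip\noindent\textbf{Step 2: a source with $\ums=0$.}
Here $\cN_0^l=\cN\setminus\cN_{l+1}$ and $\cN_{l+1}^l=\cN\setminus\cN_0$, while $\cN_i^l=\cN$ for $1\le i\le l$. With $\mathbf 1$ the constant function, put
\[
h=\mathbf 1-P_0\mathbf 1,\qquad h'=h-P_{l+1}h.
\]
Then $h(p)=1$ and $\norm{h'}_b\le\norm{h}_b\le\norm{\mathbf 1}_b=O(1)$, so $h$ and $h'$ are uniformly bounded. Define
\[
z=h\ \text{on }\cN_0,\qquad z=0\ \text{on }\cN_1\cup\dots\cup\cN_l,\qquad
z(p)=1,\qquad z(q)=h'(q)+2h'(p)-2.
\]
We claim that $\pi P_iz=0$ on $\cN_i$ for every $i$.
\begin{itemize}
\item For $1\le i\le l$, we have $P_iz=z$, which vanishes on $\cN_i$.
\item For $i=0$, write $z=h+v+te_q$, where $t\in\mathbb R$ and $v\in V(\cN_0^l)$ vanishes on $\cN_0$. Both $h$ and $e_q$ are $b$-orthogonal to $V(\cN_0^l)$, so $P_0z=v$.
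\item For $i=l+1$, we have $z-h'\in V(\cN_{l+1}^l)$ and $P_{l+1}h'=0$, so $P_{l+1}z=z-h'$. Since $M_p=2M_q$, the choice of $z(q)$ makes $z-h'$ $s$-orthogonal to the constants on $\{p,q\}$. These are the only auxiliary functions on that subgraph.
\end{itemize}
Define $f$ by $(f,v)=b(z,v)$ for all $v\in V$. By \eqref{eq:dual} and the claim, $(f,v)=0$ for all $v\in\Vms$. Thus $\ums=0$.

\smallskip\noindent\textbf{Step 3: the first term of \eqref{eq:target} stays bounded.}
We have $f(x)=b(z,e_x)$, and this equals $b(z-h,e_x)$ when $x\in\cN_0$. Consequently,
\[
f(2)=\sqrt n\,h(3),\qquad f(3)=-\sqrt n\,h(2),\qquad f(p-1),\ f(p),\ f(q)=O(1),
\]
and $f$ vanishes elsewhere. Now $M_2,M_3\ge1/(2n)$, and $M_x\ge1/(2n^2)$ for all $x$. Hence $\norm{f}_{s^*}^2=\sum_xf(x)^2/M_x=O(n^2)$, and $\Lambda^{-1/2}\norm{f}_{s^*}=O(1)$.

\smallskip\noindent\textbf{Step 4: the error is unbounded.}
For $2\le k<p$, let $v_k$ be the indicator of $\{1,\dots,k\}$, and put $m_k=n^{-1}+\max_{x\le k}\abs{h(x)}$. The equation $b(h,v_k)=0$ reads
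\[
L_{k,k+1}\bigl(h(k+1)-h(k)\bigr)=2s(h,v_k)-s(h-\pi h,v_k).
\]
By \eqref{eq:poincare}, $\norm{h-\pi h}_s=O(1/n)$. The right side is therefore at most $Cm_k$ in absolute value, with $C$ independent of $n$ and $k$. It follows that $m_{k+1}\le(1+C/L_{k,k+1})m_k$, and so
\[
1\le m_p\le \exp\bigl(C(l+3)\bigr)\,m_2.
\]
Since $\abs{h(1)-h(2)}\le n^{-1/2}\norm{h}_a\to0$, the value $\abs{h(2)}$ is bounded away from zero for large $n$. From $\norm{z}_b^2=a(u,z)\le\norm{u}_a\norm{z}_b$ and the energy of the edge $\{2,3\}$, we get
\[
\norm{u-\ums}_a=\norm{u}_a\ge\norm{z}_b\ge n^{1/4}\abs{h(2)}\to\infty.
\]

Finally, $\norm{\uglo}_a+\norm{\pi\uglo}_s\le2\norm{u}_a$, while $c_\star\le100$ and $\tilde c\le288$. If \eqref{eq:target} held for all large $n$, then dividing by $\norm{u}_a$ and letting $n\to\infty$ would give
\[
1\le400\,\Col\,(2l+5)\,(288/289)^{\lfloor l/2\rfloor}.
\]
This is false when $l$ is large enough.
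\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:spd}--\ref{as:pu}, the convergence of the relaxed CEM-GMsFEM on a spatial network follows from the interior estimate of Lemma~\ref{lem:harmonic} and the residual identity \eqref{eq:residual}. This yields the estimate of \cite{ZZYC} with its original leading term and the explicit constant \eqref{eq:Col}. That constant equals one when $\Lambda\le16$ or when the oversampling passes the threshold in Remark~\ref{rem:constant}. By Proposition~\ref{prop:counter}, no constant depending only on $F$, $C_\eta$ and the node degrees is valid for all networks and all $l$.

\begin{thebibliography}{9}

\bibitem{BL}
I.~Babu\v{s}ka and R.~Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul. 9 (2011), 373--406.

\bibitem{CEL}
E.~T. Chung, Y.~Efendiev and W.~T. Leung, \emph{Constraint energy minimizing generalized multiscale finite element method}, Comput. Methods Appl. Mech. Engrg. 339 (2018), 298--319.

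\bibitem{HP}
M.~Hauck and D.~Peterseim, \emph{Super-localization of elliptic multiscale problems}, Math. Comp. 92 (2023), 981--1003.

\bibitem{KPY}
R.~Kornhuber, D.~Peterseim and H.~Yserentant, \emph{An analysis of a class of variational multiscale methods based on subspace decomposition}, Math. Comp. 87 (2018), 2765--2774.

\bibitem{MP}
A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp. 83 (2014), 2583--2603.

\bibitem{W}
K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. 5 (1971), 299--308.

\bibitem{XCF}
W.~Xie, E.~Chung and S.~Fu, \emph{A localized multiscale hybrid Schwarz preconditioner for heterogeneous Darcy flow}, arXiv:2612.24414, 2026.

\bibitem{YC}
C.~Ye and E.~T. Chung, \emph{Constraint energy minimizing generalized multiscale finite element method for inhomogeneous boundary value problems with high contrast coefficients}, Multiscale Model. Simul. 21 (2023), 194--217. Numbering as in arXiv:2201.04834.

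\bibitem{ZZYC}
Y.~Zhou, X.~Zhong, C.~Ye and E.~T. Chung, \emph{Efficient multiscale methods for highly heterogeneous spatial network models}, arXiv:2605.09280, 2026.

\end{thebibliography}

\end{document}
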